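# On the limits of approximate data reduction for dynamic vector bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard assumptions, dynamic vector bin packing has no problem kernel of size polynomial in the height $h$ and the number $\phi$ of flavors, even if the optimum is promised to have a gap of $600/599$. Assuming $\mathrm{NP}\neq\mathrm{coNP}$ and unrestricted dimension, we raise this gap to $(h+\phi)^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. The exponent is optimal. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we exclude the same ratio for approximate kernels, which proves a conjecture of van Bevern, Melnikov, Smirnov, and Tsidulko. If the size may also be polynomial in the dimension, then a $5\sqrt\phi$-approximate compression exists, and the exponent $1/2$ is optimal under the second assumption. Under that assumption, absolute ratios below $3/2$ are impossible already for one dimension and two flavors.

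## 1. Introduction

Dynamic bin packing goes back to Coffman et al. [8]. Its multi-dimensional variant models the placement of virtual machines on identical servers.

**Problem 1.1 (Dynamic vector bin packing, DVBP).**

*Input:* A capacity $b\in\mathbb N^d$ and a nonempty list of requests, each with a vector $a^{(i)}\in\mathbb N^d$, $a^{(i)}\le b$, and a nonempty interval $[s^{(i)},e^{(i)})$ during which it is *active*.

*Find:* A partition of the requests into as few bins as possible such that, at all times, the vectors of the active requests in each bin sum to at most $b$.

**Definition 1.2.** The *flavor* of a request is its vector, and $\phi$ is the number of distinct flavors. The *height* $h$ is the largest number of simultaneously active requests.

Van Bevern et al. [5] proved that $600/599$-gap DVBP has no kernel of size polynomial in $h+\phi$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. They place the two-dimensional instances of Ray [20] one after another in time. By recent work of Fomin and Golovach [15], the assumption $\mathrm{NP}\ne\mathrm{coNP}$ suffices for this argument. Van Bevern et al. also conjectured that there are no polynomial-size *approximate* kernels with a ratio below $600/599$ [5, Conjecture 3.3].

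Further inapproximability results are known for DVBP with $d=1$ [18], and for vector bin packing in large fixed dimension, where the gap is $\Omega(\log d)$ [21]. Substituting such results for Ray's can give only constant gaps. Graph coloring gives polynomial gaps in unbounded dimension [7]. However, the flavors then depend on the graph, so placing many graphs one after another does not keep $\phi$ small.

**Results and outline.** We determine the best ratio of polynomial-size approximate compressions in three settings, in the first two up to an arbitrarily small change in the exponent.

| Size polynomial in | Excluded ratio | Achievable ratio |
|---|---|---|
| $h+\phi$, with $d$ unrestricted (Section 3) | $(h+\phi)^{1-\varepsilon}$ | $\min\{h,\phi\}$ |
| $h+\phi+d$ (Section 4) | $\max\{h,\sqrt\phi\}^{1-\varepsilon}$ | $\min\{h,5\sqrt\phi\}$ |
| $h$, for $d=1$, sizes 1 and 2, $b\ge12$ (Section 5) | any constant below $3/2$ | $3/2$ |

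The lower bounds assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. They apply to approximate kernels and to kernels for the gap problem. For the gap problem, the first and third need only $\mathrm{NP}\neq\mathrm{coNP}$. The ratio $5\sqrt\phi$ is achieved by a compression into an auxiliary problem. The other achievable ratios come from polynomial-time approximation algorithms. Section 2 provides the common tools.

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$, and logarithms are binary unless a base is shown. Throughout, $\varepsilon\in(0,1)$ is a constant, without loss of generality rational.

### 2.1. Gap problems and approximate data reduction

Let $\kappa(I)$ be a parameter and $\alpha=\alpha(I)\geq1$ a ratio. In *$\alpha$-gap DVBP*, one is given $(I,r)$ with $\mathrm{OPT}(I)\le r$ or $\mathrm{OPT}(I)>\alpha r$ and has to tell which case holds.

**Definition 2.1.** A *polynomial compression* for $\alpha$-gap DVBP maps $(I,r)$ in polynomial time to a string of length $\mathrm{poly}(\kappa(I))$. If $(I,r)$ satisfies the promise, then membership of this string in a fixed language $L^*$ gives the answer.

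A *polynomial $\alpha$-approximate compression* [19] consists of two polynomial-time algorithms. The first maps $I$ to an instance $I'$ of size $\mathrm{poly}(\kappa(I))$ of some optimization problem with solutions of polynomial length. The second, given $I$ and a $\beta$-approximate solution for $I'$, for any $\beta\ge1$, returns an $\alpha\beta$-approximate solution for $I$.

All these algorithms are deterministic. Kernels are compressions of a problem into itself, so lower bounds for compressions apply to them.

We use a standard encoding of coloring problems (cf. [7]). Let $\mathcal F$ be a family of subsets of a set $V$, each of size at least two. For each $F\in\mathcal F$, create a dimension of capacity $|F|-1$ in which the elements of $F$ have entry 1 and all others have entry 0. Add one all-zero dimension, so that $d=|\mathcal F|+1$. A subset of $V$ now fits into one bin if and only if it is *$\mathcal F$-free*, that is, contains no member of $\mathcal F$. We call these vectors the *encoding* of $(V,\mathcal F)$.

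### 2.2. Hardness of approximate data reduction

We use gap versions of cross-compositions [6, 19]. An equivalence relation on strings is *polynomial* if it is decidable in polynomial time and has $\mathrm{poly}(n)$ classes on strings of length at most $n$.

**Definition 2.2.** An *$\alpha$-gap OR-composition* of a language $L$ is a polynomial-time algorithm that receives strings $x_1,\dots,x_s$ of length at most $n$ from one class of a polynomial equivalence relation. It outputs $(I,r)$ with $\kappa(I)\le\mathrm{poly}(n+\log s)$ such that $\mathrm{OPT}(I)\le r$ if some $x_i$ is in $L$, and $\mathrm{OPT}(I)>\alpha(I)r$ otherwise.

For an *AND-composition*, replace "some" by "every". In a *non-uniform* composition, all strings have length $n$, and the algorithm receives $\mathrm{poly}(n)$ bits of advice depending only on $n$.

**Proposition 2.3.** Suppose that an NP-hard language $L$ has an $\alpha$-gap OR- or AND-composition, where $\alpha(I)$ can be compared with rational numbers in polynomial time.

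1. If the composition is uniform, then $\alpha$-gap DVBP has no polynomial compression unless $\mathrm{NP}=\mathrm{coNP}$.
2. Even if it is non-uniform, there is neither a polynomial compression for $\alpha$-gap DVBP nor a polynomial $\alpha$-approximate compression for DVBP, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

The OR case of the second statement is essentially due to Dell and van Melkebeek [10] and Lokshtanov et al. [19]. The AND case is the obstacle pointed out in [5]. It needs Drucker's theorem [12] for *oracle protocols* [10]. In these, a deterministic polynomial-time player Alice holds the input and talks to an unbounded player Bob, who does not see it. The *cost* is the number of bits that Alice sends. Knowing of no published proof of this tool, we include one, built on Dell's proof [9] of Drucker's theorem.

**Lemma 2.4.** Let $L$ be any language. Suppose that an oracle protocol of cost $\mathrm{poly}(n)$, using $\mathrm{poly}(n)$ bits of advice, decides for each explicitly given set $X\subseteq\{0,1\}^n$ whether $X\subseteq L$. Then $L\in\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.

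*Proof.* Fix $n$. By padding, we may assume that Alice sends exactly $m=\mathrm{poly}(n)$ bits, one at a time. Bob's possibly empty reply to each bit is determined by the bits sent so far. Let $A(X)\in\{0,1\}^m$ be the string sent on input $X$.

Put $s:=2^{13}m^5$ and $Y:=L\cap\{0,1\}^n$. If $|Y|<s$, we use $Y$ as advice. Otherwise, Dell [9, Lemmas 9 and 10] shows the following for any map $A$ into $\{0,1\}^m$. There are at most $sn$ sets $g\subseteq Y$ of size $s-1$ such that each $x\in Y$ either belongs to one of them or is *hidden* by one of them. Here $g$ hides $x$ if, for uniformly random $X\subseteq g$, the statistical distance of $A(X)$ and $A(X\cup\{x\})$ is at most $\sqrt{2m/s}=1/(64m^2)$.

Fix one of these sets $g$ and any $x\in\{0,1\}^n\setminus g$. Let $\mu(u)$ and $\mu_x(u)$ be the probabilities that $u$ is a prefix of $A(X)$ and of $A(X\cup\{x\})$, respectively. For $|u|<m$ and $\mu(u)>0$, the *excess* of $u$ is
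$$\max_{v\in\{u0,u1\}}\frac{\mu_x(v)-\mu(v)}{\mu(u)}.$$
Let $\xi:=1/(16m)$ and $\tau:=A(X)$. We claim:

- **(a)** With probability at least $3/4$, either $\mu_x(\tau)>0$ or some proper prefix of $\tau$ has excess at least $2\xi$.
- **(b)** If $g$ hides $x$, then with probability at most $1/4$ some proper prefix of $\tau$ has excess at least $\xi$.
- **(c)** If $g$ hides $x$, then $\mu_x(\tau)>0$ with probability at least $3/4$.

Claim (c) is immediate from the distance bound. For (b), the positive parts of $\mu_x(v)-\mu(v)$ over the strings $v$ of any fixed length sum to at most $1/(64m^2)$. So the probability is at most $m/(64m^2\xi)=1/4$.

For (a), we may assume that the empty string has excess below $2\xi$. Cut each string of $\{0,1\}^m$ at its first prefix that has length $m$, or $\mu$-value zero, or excess at least $2\xi$. Both $\mu$ and $\mu_x$ sum to one over the resulting set $W$. Every $v\in W$ and its parent $u$ satisfy $\mu_x(v)\le\mu(v)+2\xi\mu(u)$. Summed over all $v\in W$, the values $\mu(u)$ total at most $2m$. The outcomes violating (a) form a set $B\subseteq W$ on which $\mu_x$ vanishes. Hence
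$$1=\sum_{v\in W\setminus B}\mu_x(v)\le 1-\mu(B)+4m\xi,$$
and $\mu(B)\le1/4$.

By Hoeffding's inequality and a union bound, we can fix $O(n)$ samples $\tau$ for each $g$ such that, for all $x\notin g$, the frequencies of the three events differ from their probabilities by less than $1/4$. The advice contains Alice's advice, the sets $g$, the samples, Bob's replies along each sample, and the $\mu$-values of all prefixes of samples and of their children. Given $X$, one can thus simulate Alice on $X\cup\{x\}$ along a sample, up to and including her first deviating bit.

To certify $x\in L$, either point to a set $g$ containing $x$, or give $g$, a sample $\tau$, and $X\subseteq g$ such that Alice sends $\tau$ on $X\cup\{x\}$ and accepts. This is sound because the protocol is correct, and complete by (c).

To certify $x\notin L$, check that $x$ lies in no set $g$. Then, for every $g$ and more than half of its samples $\tau$, give one of the following:

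- a set $X\subseteq g$ such that Alice sends $\tau$ on $X\cup\{x\}$ and rejects;
- a proper prefix $u$ of $\tau$, a child $v$ of $u$, and a proof that $\mu_x(v)\ge\mu(v)+\xi\mu(u)$.

For the latter, we use the lower bound protocol of Goldwasser and Sipser [17], together with $\mathrm{AM}\subseteq\mathrm{NP/poly}$. Given a circuit, a number $p>0$, and an integer $J$ in unary, it yields an NP/poly proof that the circuit accepts with probability at least $p$. Such a proof exists whenever this probability is at least $(1+1/J)p$. Since
$$\mu(v)+2\xi\mu(u)\ge(1+\xi/2)\bigl(\mu(v)+\xi\mu(u)\bigr),$$
a proof exists whenever $u$ has excess at least $2\xi$.

By (a), every $x\notin L$ has a certificate. If $x\in L$ lies in no set $g$, then some $g$ hides it. For this $g$, the first option is never available, and by (b) the second is available for fewer than half of the samples. ∎

*Proof of Proposition 2.3.* Fomin and Golovach [15, Theorem 3] show that $\mathrm{NP}=\mathrm{coNP}$ if an NP-hard language has a deterministic OR- or AND-cross-composition into a problem with a deterministic polynomial compression. Applying this to the set of pairs $(I,r)$ that are compressed into $L^*$ proves the first statement.

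For the second, Alice splits $X\subseteq\{0,1\}^n$ into its $\mathrm{poly}(n)$ equivalence classes. She composes each class into a pair $(I,r)$ and sends its compression to Bob. Since $\log|X|\le n$, the cost is $\mathrm{poly}(n)$. For the gap problem, Bob reports membership in $L^*$. For an approximate compression, he returns an optimal solution, which Alice lifts and compares with $\alpha(I)r$.

In this way, she decides whether $X\subseteq L$ in the AND case, and whether $X\subseteq\overline L$ in the OR case. Either way, Lemma 2.4 gives $L\in\mathrm{coNP/poly}$. ∎

## 3. Size polynomial in height and number of flavors

### 3.1. Existence of kernels with linear ratio

For a flavor $f$, let $H_f\le h$ be the largest number of simultaneously active requests of this flavor. Let $m_f$ be the largest $m\le h$ such that $m$ copies of $f$ fit into a bin. Then
$$H_f\le m_f\cdot\mathrm{OPT}.\tag{1}$$
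By interval coloring, the requests of flavor $f$ can be split in polynomial time into $H_f$ *chains*, each consisting of requests with pairwise disjoint intervals.

**Proposition 3.1.** DVBP has a polynomial-time $\min\{h,\phi\}$-approximation, and hence a constant-size kernel with this ratio or gap.

*Proof.* Interval coloring packs all requests into $h$ bins. Alternatively, put $m_f$ chains of flavor $f$ into each bin. By (1), this uses $\sum_f\lceil H_f/m_f\rceil\le\phi\cdot\mathrm{OPT}$ bins. ∎

### 3.2. Non-existence of kernels with a smaller exponent

**Theorem 3.2.** Let $\alpha=(h+\phi)^{1-\varepsilon}$, or let $\alpha\geq1$ be any constant, and let the dimension be unrestricted.

1. Unless $\mathrm{NP}=\mathrm{coNP}$, $\alpha$-gap DVBP has no compression of size polynomial in $h+\phi$.
2. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, DVBP has no $\alpha$-approximate compression of size polynomial in $h+\phi$.

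Both statements hold even if all requests have the same interval.

We start from the gap established by Feige and Kilian [14] and derandomized by Zuckerman [23, proof of Theorem 1.2].

**Proposition 3.3 ([14, 23]).** For every $\eta>0$, there is a polynomial-time map from instances of an NP-complete language $L$ to graphs with the following property. If the graph has $N\ge2$ vertices, then it has chromatic number at most $N^\eta$ for a yes-instance, and independence number at most $N^\eta$ for a no-instance.

Our composition has one request for each vertex and each of a few hash values. The hash values in a large bin are compatible with only constantly many input graphs. A small forbidden set can then exclude all of these graphs at once.

**Lemma 3.4.** For $\alpha$ as in Theorem 3.2, the language $L$ has a uniform $\alpha$-gap OR-composition with parameter $h+\phi$ in which all requests have the same interval.

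*Proof.* Fix an integer $u\ge4/\varepsilon$, and put $\eta:=1/u$ and $t:=u+1$. Call strings equivalent if their graphs from Proposition 3.3 have equally many vertices. We thus receive $s$ graphs on a common vertex set $[N]$, and we may assume
$$N^\eta\ge(t+1)(\log s+2).\tag{2}$$
Indeed, we can replace each graph by its $k$-th power, in which two $k$-tuples are adjacent if they are adjacent in some coordinate. This preserves both cases of Proposition 3.3. For the least $k$ achieving (2), the number of vertices is $\mathrm{poly}(n+\log s)$. In the same way, we can make $N$ exceed any constant.

Let $Q$ be the power of two with $N^\eta\le Q<2N^\eta$. Then $N\le Q^{t-1}$. Put $\lambda:=\max\{1,\lceil\log_Qs\rceil\}$ and $K:=\mathbb F_{Q^\lambda}$, so that $s\le|K|\le sQ$. Repeating graphs if necessary, we index them as $G_y$ for $y\in K$. Fix a surjective $\mathbb F_Q$-linear map $\pi\colon K\to\mathbb F_Q$.

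*Hash functions.* A *pattern* consists of distinct $y_0,\dots,y_t\in K$ and arbitrary $z_0,\dots,z_t\in\mathbb F_Q$. A polynomial $p$ over $K$ of degree at most $t$ *matches* it if all values $\pi(p(y_j))+z_j$ coincide. There are at most $Q^{(\lambda+1)(t+1)}$ patterns. A uniformly random $p$ matches a given pattern with probability $Q^{-t}$, because its values at $t+1$ distinct points are independent and uniform.

We choose polynomials $p_1,\dots,p_N$ one by one. Let $\Phi$ be the sum of $Q^{i}$ over all patterns, where $i$ is the number of polynomials chosen so far that match the pattern. A random next polynomial multiplies $\Phi$ in expectation by
$$1+(Q-1)Q^{-t}\le1+1/N.$$
We try all $|K|^{t+1}$ polynomials and take one minimizing $\Phi$. In the end, $\Phi\le eQ^{(\lambda+1)(t+1)}$. Since $Q>e$, and by (2),
$$\text{each pattern is matched by $p_v$ for at most $(\lambda+1)(t+1)\le N^\eta$ indices $v$.}\tag{3}$$

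*The instance.* Let $V:=[N]\times\mathbb F_Q$. A pair $(y,z)\in K\times\mathbb F_Q$ *explains* $(v,a)\in V$ if $\pi(p_v(y))+z=a$. A set $T\subseteq V$ is *admissible* if there is a pair $(y,z)$ that explains all its elements and for which their first components form an independent set of $G_y$.

Let $\mathcal F$ consist of the non-admissible sets with at least two and at most
$$c:=\lambda(t+1)+2+2t$$
elements. The instance $I$ has one request for each element of $V$, with its vector from the encoding of $(V,\mathcal F)$ and interval $[0,1)$. We set $r:=Q\lfloor N^\eta\rfloor$.

There are at most $|V|^c\le Q^{tc}\le|K|^{3t(t+1)}$ candidate sets, and each is tested by trying all pairs $(y,z)$. As $t$ is constant, the construction takes polynomial time. Moreover,
$$h+\phi\le2NQ<N^{1+2\eta}\le\mathrm{poly}(n+\log s).$$

*Some input is a yes-instance.* Then some $G_y$ has a coloring with at most $\lfloor N^\eta\rfloor$ colors. For each color class $C$ and each $z\in\mathbb F_Q$, form the bin
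$$\{(v,\pi(p_v(y))+z)\mid v\in C\}.$$
These bins partition $V$, and all their subsets are admissible. Thus $\mathrm{OPT}(I)\le r$.

*All inputs are no-instances.* Suppose that some $\mathcal F$-free set $T$ has more than $N^\eta$ elements. Their first components are distinct, since two elements with the same first component form a member of $\mathcal F$. By (3), there are at most $t$ values $y$ for which some pair $(y,z)$ explains all of $T$. Call these values *candidates*.

Represent $(v,a)$ by $(p_v,1,a)$ in the space $K^{t+1}\times\mathbb F_Q^2$, which has dimension $\lambda(t+1)+2$ over $\mathbb F_Q$. Choose a set $T_0\subseteq T$ of at most this many elements whose representations span those of $T$. For fixed $(y,z)$, the map
$$(p,\omega,a)\mapsto\pi(p(y))+\omega z-a$$
is $\mathbb F_Q$-linear. Hence every pair explaining $T_0$ explains $T$.

For each candidate $y$, the graph $G_y$ has no independent set of size $|T|$. So we can add to $T_0$ two elements of $T$ whose first components are adjacent in $G_y$. The resulting set is not admissible and has at most $c$ elements. After enlarging it to two elements if necessary, we obtain a member of $\mathcal F$ inside $T$, a contradiction.

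Every bin therefore holds at most $N^\eta$ requests. Since $\varepsilon\ge4\eta$,
$$\mathrm{OPT}(I)\ge QN^{1-\eta}\ge N^{1-2\eta}r>(h+\phi)^{1-\varepsilon}r.$$
For large $N$, the factor $N^{1-2\eta}$ also exceeds any given constant. ∎

Theorem 3.2 follows from Lemma 3.4 and Proposition 2.3.

## 4. Size polynomial also in the dimension

The instances of Section 3 store the input graphs in their many dimensions. We now allow size $\mathrm{poly}(h+\phi+d)$, so that the difficulty has to come from the time axis.

### 4.1. Existence of compressions with square-root ratio

By Proposition 3.3 and the encoding of Section 2.1, approximating DVBP within $\phi^{1-\varepsilon}$ is NP-hard. A compression can do better.

**Theorem 4.1.** DVBP has a $\min\{h,5\sqrt\phi\}$-approximate compression of size polynomial in $h+\phi+d$.

The proof adapts the familiar coloring strategy of removing large independent sets. We remove them from the flavors without regard to time.

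*Proof.* A *configuration* is a vector $x\in\mathbb N^\phi$ with $x\le H:=(H_f)_f$ such that one bin can simultaneously hold $x_f$ copies of each flavor $f$. Give each request of flavor $f$ the weight $1/m_f$. Call $x$ *heavy* if its weight $\sum_fx_f/m_f$ is at least $\sqrt\phi$.

In the target problem, a solution is a list of $p\geq0$ heavy configurations with sum at most $H$. Its cost is $(\phi+1)^{\sum_fH_f-p}$. Solutions have polynomial length, since $p\le\sum_fH_f\le h\phi$. An instance consists of the numbers $H_f$ and $m_f$ in unary and the $d$ capacity inequalities.

To shorten these inequalities, we use the theorem of Frank and Tardos [16]. Given $w\in\mathbb Q^j$ and $D\in\mathbb N$, it computes in polynomial time an integer vector $\bar w$ of $\mathrm{poly}(j,\log D)$ bits such that $w\cdot x$ and $\bar w\cdot x$ have the same sign for all integer vectors with $\|x\|_1\le D$. Applying this to each inequality, with $j=\phi+1$ and $D=h\phi+1$, preserves the configurations and gives size $\mathrm{poly}(h+\phi+d)$.

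To lift a solution, open a bin for each listed configuration $x$ and assign to it $x_f$ unused chains of each flavor $f$. By (1), the weight of $H$ is at most $\phi\cdot\mathrm{OPT}$. So this uses at most $\sqrt\phi\cdot\mathrm{OPT}$ bins.

Let $W$ be the largest total weight of remaining requests that are active simultaneously. By convexity, any set of requests of weight at most one fits into a bin. Interval coloring packs the remaining requests of weight one into at most $W$ bins.

All other remaining requests have weight at most $1/2$. We pack them by First Fit in order of start time, allowing weight one per bin. Whenever a new bin is opened, all earlier bins of this phase currently carry weight above $1/2$. So this phase uses at most $2W+1$ bins.

Suppose that the list is optimal. Then no heavy configuration can be appended to it. In an optimal packing of $I$, the remaining requests that are active in one bin at one time thus weigh less than $\sqrt\phi$. Hence $W\le\sqrt\phi\cdot\mathrm{OPT}$, and we use at most
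$$4\sqrt\phi\cdot\mathrm{OPT}+1\le5\sqrt\phi\cdot\mathrm{OPT}$$
bins in total.

The lifting algorithm returns the better of this packing and that of Proposition 3.1. If the given $\beta$-approximate list is not optimal, then $\beta\ge\phi+1$, and the latter packing is good enough. ∎

### 4.2. Non-existence of compressions with smaller exponents

**Theorem 4.2.** Let $\alpha=\max\{h,\sqrt\phi\}^{1-\varepsilon}$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, there is neither a compression for $\alpha$-gap DVBP nor an $\alpha$-approximate compression for DVBP of size polynomial in $h+\phi+d$.

We need hard instances that all draw their flavors from one small set. This resembles the universal factor graphs of Feige and Jozeph [13], but we also have to control the size of the set relative to the gap.

**Lemma 4.3.** Let $L\in\mathrm{NP}$ and $\eta=1/u$ for an integer $u\ge12$. For each $n$, there are

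- a number $N\le\mathrm{poly}(n)$ such that $N^\eta$ is an integer,
- a set $V$ of size $N^{2+12\eta}$,
- a family $\mathcal F$ of $\mathrm{poly}(n)$ subsets of $V$, each of size at least two, and
- for each $x\in\{0,1\}^n$, a set $S(x)\subseteq V$ of size $N$, computable in polynomial time with polynomial advice,

with the following properties. If $x\in L$, then $S(x)$ splits into at most $N^\eta$ sets that are $\mathcal F$-free. If $x\notin L$, then every $\mathcal F$-free subset of $S(x)$ has fewer than $N^{2\eta}$ elements.

We prepare the proof with two auxiliary lemmas.

**Lemma 4.4.** For $L$ and $\eta$ as above, there are constants $q\ge2$ and $\gamma\in(0,1)$ such that the following holds for every $n$. There are a polynomial-time computable map $E\colon\{0,1\}^n\to\{0,1\}^\ell$ and a list $\Psi$ of $\mathrm{poly}(n)$ constraints of arity $q$ over Boolean variables, which include $w=(w_1,\dots,w_\ell)$, such that:

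1. If $x\in L$, then some assignment with $w=E(x)$ satisfies $\Psi$.
2. If $x\notin L$, then every assignment in which $w$ agrees with $E(x)$ in at least $(1/2+2\eta)\ell$ positions violates at least a $\gamma$-fraction of $\Psi$.

*Proof.* Let $E$ be a polynomial-time computable code of polynomial length in which distinct codewords agree in at most $(1/2+\eta)\ell$ positions [1]. Consider a circuit whose inputs are several $\ell$-bit words, a string $y\in\{0,1\}^n$, and a witness. It checks that all words equal $E(y)$ and that the witness proves $y\in L$. We take enough words for them to make up at least half of the input bits.

We apply PCPs of proximity [3, 11]. For each constant $\zeta>0$, they turn a circuit into polynomially many constraints of constant arity over its inputs and auxiliary Boolean variables. Every accepted input extends to a satisfying assignment. Every assignment whose input part differs from each accepted input in at least a $\zeta$-fraction of the bits violates a constant fraction of the constraints.

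Take $\zeta=\eta/2$ and identify the variables of all the words with $w$. The first property is clear. In the situation of the second, $w$ differs from $E(y)$ in at least $\eta\ell$ positions for every $y\in L\cap\{0,1\}^n$. So the input part is $\eta/2$-far from every accepted input. ∎

Let $O$ be a finite set and $A\subseteq O^R$. A *line of $A$ in direction $i$* is a class of tuples of $A$ under agreement outside coordinate $i$. Its *trace* is the set of their $i$-th entries.

**Lemma 4.5.** Let $\delta>0$ and $|A|\ge\delta|O|^R$. Then, in some direction, there are at most $2R/\delta$ lines whose traces together cover at least $(\delta/2)^{1/R}|O|$ elements.

*Proof.* Put $\theta:=\delta/(2R)$. For each direction $i$, keep choosing lines whose traces cover at least $\theta|O|$ new elements. This stops after at most $1/\theta$ lines. Let $U_i$ be the covered set.

Each of the at most $|O|^{R-1}$ lines in direction $i$ now has fewer than $\theta|O|$ trace elements outside $U_i$. So fewer than $\theta|O|^R$ tuples of $A$ have their $i$-th entry outside $U_i$. Consequently,
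$$\prod_{i=1}^R|U_i|\ge(\delta-R\theta)|O|^R=\frac\delta2|O|^R,$$
and the largest $U_i$ is as claimed. ∎

The sampling step in the next proof follows the randomized graph products of Berman and Schnitger [4]; see also [14].

*Proof of Lemma 4.3.* Take $E$ and $\Psi$ from Lemma 4.4. Let $O$ be the set of the $M:=q|\Psi|$ occurrences of variables in $\Psi$. Put $\delta:=2^{-u}$ and choose a constant $R$ with
$$(\delta/2)^{1/R}\ge1-\frac{\gamma}{2q}.$$
A *block* is an element of $O^R$. Its *parity* under an assignment is the sum modulo two of the values of its $R$ occurrences. Let $k$ be the least integer with $2^k\ge\ell+M^R+2$, and put $N:=2^{uk}\le\mathrm{poly}(n)$.

*Sampling.* A *probe* is a sequence of $(u+12)k$ positions in $[\ell]$ together with a sequence of $k$ blocks. A *box* is a set of probes of one of two forms:

- all probes whose positions all lie in a given set $G$ with $|G|<(1/2+2\eta)\ell$;
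- all probes whose $j$-th block lies in $A_j$ for every $j\in[k]$, for given sets $A_j$ with $|A_j|<\delta M^R$.

A uniformly random probe lies in a given box with probability at most $1/N$. For the second form, this is because $\delta^k=1/N$. For the first, it follows from $1/2+2\eta\le2^{-(1-6\eta)}$ and $(1-6\eta)(u+12)\ge u$.

Choose $N$ probes independently, indexed by $v\in[N]$. A given box contains at least $4^k$ of them with probability at most $1/(4^k)!\le2^{1-4^k}$. The number of boxes is at most $2^\ell+2^{kM^R}\le2^{4^k-2}$. We can therefore fix the probes so that
$$\text{each box contains fewer than $4^k=N^{2\eta}$ of them, counted with multiplicity.}\tag{4}$$

*Construction.* Let $V:=[N]\times\{0,1\}^{(u+12)k}$, which has size $N^{2+12\eta}$. The set $S(x)$ contains, for each $v\in[N]$, the pair $(v,a)$ in which $a$ lists the bits of $E(x)$ at the positions of probe $v$.

An assignment is *consistent* with $T\subseteq V$ if

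- for each $(v,a)\in T$, the bits of $w$ at the positions of probe $v$ are $a$, and
- for each $j\in[k]$, the $j$-th blocks of all probes occurring in $T$ have the same parity.

Put $c:=2q\cdot2^{2R/\delta}$. Let $\mathcal F$ consist of all $T\subseteq V$ with $2\le|T|\le c$ that are consistent with no satisfying assignment of $\Psi$. Since $c$ is constant, $|\mathcal F|\le|V|^c\le\mathrm{poly}(n)$. This family depends only on $n$ and need not be efficiently computable.

*The case $x\in L$.* Take a satisfying assignment with $w=E(x)$. Partition $S(x)$ according to the parities of the $k$ blocks. The assignment is consistent with each of the at most $2^k=N^\eta$ parts, so they are $\mathcal F$-free.

*The case $x\notin L$.* Let $T\subseteq S(x)$ with $|T|\ge N^{2\eta}$. We find a member of $\mathcal F$ in $T$.

By (4), the probes of $T$ lie in no common box. Hence the set $G$ of all their positions has size at least $(1/2+2\eta)\ell$. Also, for some $j$, the set $A$ of their $j$-th blocks has size at least $\delta M^R$. Lemma 4.5 gives $g\le2R/\delta$ lines of $A$ whose traces $U_1,\dots,U_g$ miss at most $\gamma M/(2q)=\gamma|\Psi|/2$ occurrences. Fix $o_i\in U_i$ for each $i\in[g]$.

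For each $\rho\in\{0,1\}^g$, consider the equations
$$w_p=E(x)_p\quad(p\in G),\qquad \text{variable of }o=\rho_i\quad(i\in[g],\ o\in U_i).\tag{5}$$
We give each equation a *support* of at most two elements of $T$. For an equation of the first kind, take an element whose probe contains position $p$. For one of the second kind, take elements whose $j$-th blocks are the tuples of the $i$-th line with entries $o$ and $o_i$. These blocks agree in all other coordinates, so they have equal parity exactly when $o$ and $o_i$ have equal values. Thus an assignment that gives each $o_i$ the value $\rho_i$ and is consistent with the support of an equation satisfies that equation.

We now define a set $T_\rho\subseteq T$ of size at most $2q$. If two equations in (5) contradict each other, let $T_\rho$ be the union of their supports. Otherwise, extend (5) to a full assignment. By Lemma 4.4, it violates at least $\gamma|\Psi|$ constraints. One of these has all its $q$ occurrences in $U_1\cup\dots\cup U_g$. Let $T_\rho$ be the union of the supports of one equation for each of these occurrences.

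In both cases, no satisfying assignment of $\Psi$ is consistent with $T_\rho$ and has the values $\rho$ on $o_1,\dots,o_g$. It follows that no satisfying assignment is consistent with $\bigcup_\rho T_\rho$. This set has at most $c$ elements. Enlarged within $T$ to two elements if necessary, it belongs to $\mathcal F$. ∎

*Proof of Theorem 4.2.* Apply Lemma 4.3 to an NP-complete language $L$, with $\eta\le\varepsilon/12$. Use the probes and the encoding of $(V,\mathcal F)$ as advice. Given $x_1,\dots,x_s\in\{0,1\}^n$, create a request with interval $[i,i+1)$ for each $i\in[s]$ and each element of $S(x_i)$. Set $r:=N^\eta$.

Then $h=N$, $\phi\le N^{2+12\eta}$, and $d=|\mathcal F|+1$, all of which are polynomial in $n$. If every $x_i$ is in $L$, then $\mathrm{OPT}\le r$. Otherwise,
$$\mathrm{OPT}>N^{1-2\eta}=N^{1-3\eta}r\ge N^{(1+6\eta)(1-\varepsilon)}r\ge\alpha r.$$
This is a non-uniform $\alpha$-gap AND-composition, and Proposition 2.3 applies. ∎

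## 5. One dimension and two flavors

The conjecture of van Bevern et al. holds even when both $d$ and $\phi$ are constant.

**Theorem 5.1.** Consider DVBP with $d=1$, request sizes 1 and 2, and a capacity $b\ge12$ that is part of the input. This problem has a polynomial-time $3/2$-approximation. For every constant $\alpha\in[1,3/2)$:

1. Unless $\mathrm{NP}=\mathrm{coNP}$, its $\alpha$-gap version has no compression of size polynomial in $h$.
2. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, it has no $\alpha$-approximate compression of size polynomial in $h$.

*Proof.* Let $k\le\mathrm{OPT}$ be the maximum total load divided by $b$ and rounded up. If $k=1$, one bin suffices. Otherwise, put $k':=\lfloor3k/2\rfloor\ge4k/3$. Any set of intervals can be $k'$-colored in polynomial time so that, at each point, the numbers of intervals of any two colors differ by at most one [2]. Do this separately for both flavors and use the colors as bins. Every bin then has load at most
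$$kb/k'+3\le3b/4+3\le b.$$

For the lower bounds, we use Positive 1-in-3 SAT, which is NP-complete [22]. Given $m$ clauses of three variables each, it asks for an assignment making exactly one variable per clause true. By repeating clauses, we may assume $m\ge6$.

Put $b:=2m$. Create $4m$ *tracks*: one for each of the $3m$ variable occurrences, and $m$ spare ones. On each track, a request of size 1 starts at time zero. We perform operations of two kinds, one at each of the times $t=2,4,6,\dots$

- *Tie two tracks.* Their requests end at $t$, a request of size 2 is active during $[t,t+1)$, and new requests of size 1 start on both tracks at $t+1$.
- *Mix three tracks.* Their requests end at $t$, and new requests of size 1 start on all three at $t$.

First, for each variable, tie the tracks of its consecutive occurrences. Second, mix the three tracks of each clause. Third, list the $2m$ tracks that are second or third in their clause, and tie consecutive ones. All remaining requests end two time units after the last operation.

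The total load is $4m$ throughout. So, in a packing into two bins, both bins are always full, and each regains at every step exactly the load that it loses. Hence a tie is possible exactly if its two tracks are in the same bin, and it leaves them there. A mix allows exactly those reassignments of its tracks that preserve their number in each bin.

Given a solution of the formula, put the true occurrences and the spare tracks into the first bin, and the false occurrences into the second. In each mix, put the first track of the clause into the first bin and the other two into the second. All ties are then possible.

Conversely, consider a packing into two bins. The third phase forces its $2m$ tracks into one bin, which they fill. So, before the mixes, exactly one track of each clause was in the other bin. By the first phase, all occurrences of a variable were in the same bin at that time. This gives a solution of the formula.

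Finally, call formulas equivalent if they have equally many clauses, treating malformed strings as a fixed no-instance. Place the instances for equivalent formulas one after another in time. The height is at most $4m$. Two bins suffice if all formulas have solutions, and at least $3>2\alpha$ bins are needed otherwise. This is a uniform $\alpha$-gap AND-composition, and Proposition 2.3 applies. ∎

## 6. Conclusion

Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, data reduction for DVBP to size polynomial in $h+\phi$ cannot improve the exponent of the elementary ratio $\min\{h,\phi\}$. Allowing the size to depend polynomially on $d$ halves the best exponent of $\phi$ for approximate compressions, but leaves that of $h$ unchanged.

Two questions remain open. First, Theorem 4.1 compresses into an auxiliary problem with an exponentially scaled objective, and we do not know whether a kernel into DVBP itself can achieve ratio $O(\sqrt\phi)$. Second, the lower bound of Theorem 5.1 separates two bins from three, so it does not determine the best asymptotic ratio in any fixed dimension.

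## References

1. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3 (1992).
2. A. Antoniadis, F. Hüffner, P. Lenzner, C. Moldenhauer, A. Souza. Balanced interval coloring. *STACS 2011*.
3. E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36 (2006).
4. P. Berman, G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.* 96 (1992).
5. R. van Bevern, A. Melnikov, P. V. Smirnov, O. Yu. Tsidulko. On data reduction for dynamic vector bin packing. arXiv:2205.08769.
6. H. L. Bodlaender, B. M. P. Jansen, S. Kratsch. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.* 28 (2014).
7. C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.* 33 (2004).
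8. E. G. Coffman, M. R. Garey, D. S. Johnson. Dynamic bin packing. *SIAM J. Comput.* 12 (1983).
9. H. Dell. AND-compression of NP-complete problems: Streamlined proof and minor observations. *Algorithmica* 75 (2016). Numbering as in arXiv:1405.4472.
10. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61 (2014).
11. I. Dinur, O. Reingold. Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.* 36 (2006).
12. A. Drucker. New limits to classical and quantum instance compression. *FOCS 2012*.
13. U. Feige, S. Jozeph. Universal factor graphs. *ICALP 2012*.
14. U. Feige, J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.* 57 (1998).
15. F. V. Fomin, P. A. Golovach. Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558.
16. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7 (1987).
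17. S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. *STOC 1986*.
18. D. Kar, A. Khan, A. Wiese. Approximation algorithms for Round-UFP and Round-SAP. arXiv:2202.03492.
19. D. Lokshtanov, F. Panolan, M. S. Ramanujan, S. Saurabh. Lossy kernelization. *STOC 2017*.
20. A. Ray. There is no APTAS for 2-dimensional vector bin packing: Revisited. arXiv:2104.13362.
21. S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *FOCS 2021*.
22. T. J. Schaefer. The complexity of satisfiability problems. *STOC 1978*.
23. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3 (2007).
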